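# Policy Optimization for Robust Average Cost MDPs with Doubly Logarithmic Dependence on the Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how many robust policy evaluations are needed to solve a robust average cost Markov decision process (MDP). Existing policy-based guarantees assume ergodicity and grow polynomially with a distribution mismatch coefficient or a horizon, which can be exponential in the number of states. We show that this dependence is almost entirely avoidable. Consider $S$ states, $A$ actions, an arbitrary rectangular uncertainty set, and an optimal relative value function of span at most $H$. We find an $\epsilon$-optimal policy with $\mathcal O\big(S^2A^2\log(S\log(AH)/\epsilon)\big)$ evaluations of the robust action value function, without ergodicity or convexity. The algorithm converges linearly at a rate that depends only on $S$ and $A$. A lower bound for deterministic algorithms shows that both $\log(1/\epsilon)$ and $\log\log H$ are necessary for $s$-rectangular sets, so for small $\epsilon$ our bound is tight up to a factor $SA$. This algorithm does exponential work between evaluations. We also give a second algorithm whose evaluations and total work are both bounded by $\mathrm{poly}(A)\,(S\log(AH)/\epsilon)^{\mathcal O(\log S)}$.

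## 1 Introduction

An MDP models an agent that acts repeatedly in a random environment. Its transition kernel is rarely known exactly, and a policy tuned to one kernel can fail under another. Robust MDPs [9, 17, 25] therefore judge a policy by its worst performance over an uncertainty set of kernels. For systems that run indefinitely, the natural measure of performance is the average cost per step [24].

Policy optimization alternates between evaluating a policy against its worst-case kernel and choosing a new policy. Sun, He, Miao and Zou [22] proved global convergence of such a method for robust average cost MDPs with general $(s,a)$-rectangular uncertainty sets. They assume an oracle for the robust relative action value function, and they assume that every policy and kernel induce an ergodic chain. Their robust policy mirror descent converges at rate $(1-1/M)^k$, where $M$ bounds ratios of stationary distributions.

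The coefficient $M$ can be exponential in the number of states. This happens already in a queue that fills under one policy and drains under another. Without ergodicity, $M$ can be infinite. The objective is neither convex nor smooth, so one might suspect that every method using this oracle must pay such a price.

We show that it need not. As in convex optimization, the number of oracle calls is polynomial in the dimension and logarithmic in the accuracy. The conditioning of the MDP enters only through a double logarithm.

### 1.1 Main Contributions

Let $H\ge2$ bound the span of the optimal relative value function. Section 2.2 gives a definition that also applies when no such function exists. Throughout,
$$\Lambda=\frac{S\ln(AH)}{\epsilon}.$$

**We show that polynomially many policy evaluations suffice.** For every $s$-rectangular uncertainty set, $\mathcal O(S^2A^2\ln\Lambda)$ evaluations give an $\epsilon$-optimal policy (Theorem 4.5). For $(s,a)$-rectangular sets, $\mathcal O(S^2A\ln(A\Lambda))$ evaluations of deterministic policies suffice. The algorithm never sees the uncertainty set, and it can be run without knowing $H$. To our knowledge, no earlier bound for this oracle is polynomial even in $S$, $A$, $1/\epsilon$ and $\log H$.

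**We give a quasi-polynomial algorithm.** It uses $A^2\Lambda^{\mathcal O(\log S)}$ evaluations, and its total work is larger by a factor polynomial in $A$ (Theorem 4.7). For inverse-polynomial accuracy this is quasi-polynomial even when $H$ is exponential in $S$.

**We show that the dependence on $H$ and $\epsilon$ is optimal.** For $s$-rectangular sets and small $\epsilon$, every deterministic algorithm needs $\Omega(SA\ln\Lambda)$ evaluations (Theorem 4.8).

The first result bounds oracle calls, not running time. We do not obtain an algorithm that is polynomial in both.

### 1.2 Related Works

**Policy-based methods.** Robust policy mirror descent for discounted costs is analyzed in [14, 23]. The average cost case is treated in [22], and with a sampled critic in [26]. For non-robust average cost MDPs, recent work sharpens the rates [1] and covers multichain models [11]. The bounds in these works grow polynomially with a horizon or a mismatch coefficient. They can be smaller than ours when that quantity is small.

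**Policy iteration.** Policy iteration needs polynomially many evaluations at a fixed discount factor [8], also for general uncertainty sets [2]. Without discounting it can need exponentially many [5]. Randomized rules give bounds that are subexponential in the number of states [15, 3].

**Methods that query the Bellman operator.** Chen, Li and Yannakakis [4] find the fixed point of a sup-norm contraction with polynomially many queries, by querying a balanced point of the remaining candidates. Our balancing step is a one-sided version of their idea. Recent algorithms solve turn-based stochastic games in quasi-polynomial time [19] and approximate concurrent games in polynomial time [27]. These methods apply the operator to vectors of their own choosing. A policy evaluation does not allow this: the algorithm chooses a policy, and the MDP determines which value vector is seen. The main task in this paper is to extract a useful cut from that vector.

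**Tools from other areas.** Cutting at a central point goes back to Levin [13]. The stability of Markov chains under relative perturbations is used in [18, 21]. For concurrent games, it leads to short floating-point descriptions of strategies [6], and [27] uses value bounds that are sums of few powers of two. Lemmas 4.1–4.3 develop these ideas for arbitrary uncertainty sets. Our second algorithm resembles succinct progress measures for parity games [10]. The $\log(1/\epsilon)$ part of the lower bound follows Nemirovski and Yudin [16].

## 2 Preliminaries and Problem Formulation

### 2.1 Average Cost MDPs

Let $\mathcal S$ and $\mathcal A$ be finite sets of sizes $S,A\ge2$, and let $r:\mathcal S\times\mathcal A\to[0,1]$ be the cost. A kernel $P$ has rows $P_s^a\in\Delta(\mathcal S)$. A policy $\pi$ has rows $\pi_s\in\Delta(\mathcal A)$. Write
$$r_\pi(s)=\sum_a\pi_s(a)r(s,a),\qquad P_\pi(s,j)=\sum_a\pi_s(a)P_s^a(j).$$
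The average cost from state $s$ is $g_P^\pi(s)=\lim_T\frac1T\sum_{t<T}(P_\pi^tr_\pi)(s)$. The span of a vector is $\mathrm{sp}(x)=\max x-\min x$.

### 2.2 Robust Average Cost MDPs

The uncertainty set is *$s$-rectangular*: $\mathcal P=\bigotimes_s\mathcal P_s$, where each $\mathcal P_s\subseteq\Delta(\mathcal S)^{\mathcal A}$ is nonempty and compact. It is *$(s,a)$-rectangular* if each $\mathcal P_s$ is a product over actions. We make no other assumption. The objective is
$$g^\pi=\max_{P\in\mathcal P}\max_s g_P^\pi(s)=\max\{\langle d,r_\pi\rangle:\ P\in\mathcal P,\ d\in\Delta(\mathcal S),\ dP_\pi=d\},\tag{1}$$
and $g^*=\inf_\pi g^\pi$. For ergodic models the initial state is irrelevant, and (1) is the objective of [22].

**Definition 2.1.** A policy $\sigma$ and a vector $x\in\mathbb R^{\mathcal S}$ *certify level $g$* if
$$r_\sigma(s)+\sum_jP_\sigma(s,j)\,(x(j)-x(s))\le g\qquad\text{for all }s\in\mathcal S,\ P\in\mathcal P.\tag{2}$$
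Let $g_H^*$ be the least level certified by a pair with $\mathrm{sp}(x)\le H$. It exists by compactness.

**Lemma 2.2.**

1. If $(\sigma,x)$ certifies $g$, then $g^\sigma\le g$.
2. As $H\to\infty$, $g_H^*$ decreases to $g^*$.
3. If all chains $P_\pi$ are irreducible, then their largest expected hitting time $\tau$ is finite and $g_\tau^*=g^*$. If in addition every nonzero $P_s^a(j)$ is at least $p$, then $\tau\le Sp^{-S}$.

We state all guarantees relative to $g_H^*$. If the robust Bellman optimality equation has a solution $(g^*,h^*)$, then $g_H^*=g^*$ for every $H\ge\mathrm{sp}(h^*)$.

### 2.3 Robust Policy Evaluation

An algorithm accesses the MDP only through the following oracle. Given $\pi$, it returns $g^\pi$, a nonempty set $C\subseteq\mathcal S$, and functions $V$ and $Q$. For some $P\in\mathcal P$, whenever $s\in C$ and $\pi_s(a)>0$, the row $P_s^a$ is supported in $C$ and
$$Q(s,a)=r(s,a)-g^\pi+\sum_{j\in C}P_s^a(j)V(j),\qquad V(s)=\langle Q(s,\cdot),\pi_s\rangle.\tag{3}$$

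Such an answer always exists: take a maximizing kernel in (1) and a recurrent class of largest average cost. In the ergodic case $C=\mathcal S$, and the robust relative action value function used in [22] is a valid answer. The kernel $P$ is not revealed.

## 3 Robust Policy Elimination

We first identify what one evaluation reveals about a good policy. We then choose policies so that every possible answer is informative.

### 3.1 Cuts from Policy Evaluation

A *hypothesis* is a pair $(\sigma,x)$ consisting of a policy and a vector. The answer to a query $\pi$ *refutes* $(\sigma,x)$ if, at some state $s$ maximizing $V-x$ over $C$,
$$\operatorname{supp}\sigma_s\subseteq\operatorname{supp}\pi_s\qquad\text{and}\qquad\langle Q(s,\cdot),\sigma_s-\pi_s\rangle\ge0.\tag{4}$$

**Lemma 3.1.** If the answer to $\pi$ refutes a pair that certifies level $g$, then $g^\pi\le g$.

Thus a better certified policy lies in a descent halfspace at a particular state. No stationary distribution appears, which is why our bounds contain no mismatch coefficient. However, that state depends on the unknown $x$, and also on $V$, which is revealed only after $\pi$ is chosen.

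### 3.2 Robust Policy Elimination

We separate these two unknowns with an auxiliary vector $q$ that is never sent to the oracle. If $s$ maximizes both $V-q$ and $q-x$, then it maximizes $V-x$.

We choose $q$ so that every state maximizes $q-x$ for at least a $1/S$ fraction of the hypotheses. At each state we then play a central action distribution for that state's hypotheses. Whichever state turns out to maximize $V-q$, its halfspace refutes many of them.

We use the centerpoint theorem [20]. Every finite multiset in $\Delta(\mathcal A)$ has a point in its convex hull such that each closed halfspace containing that point contains at least a $1/A$ fraction of the multiset.

> **Algorithm 1: Robust Policy Elimination**
>
> **Input:** a finite set $\mathcal H_0$ of hypotheses whose policies either all have full support or are all deterministic.
>
> **For** $k=0,1,\dots$, while $\mathcal H_k\ne\emptyset$:
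>
> 1. Choose $q_k$ minimizing
> $$f_k(q)=\frac1{|\mathcal H_k|}\sum_{(\sigma,x)\in\mathcal H_k}\max_s\big(q(s)-x(s)\big)-\frac1S\sum_sq(s).$$
> 2. For each $s$, let $\mathcal H_k(s)$ contain the hypotheses in $\mathcal H_k$ for which $s$ maximizes $q_k-x$.
> 3. Let row $s$ of $\pi^k$ be a centerpoint of the multiset $\{\sigma_s:(\sigma,x)\in\mathcal H_k(s)\}$. In the deterministic case, use its most frequent action instead.
> 4. Evaluate $\pi^k$. Delete all refuted hypotheses to obtain $\mathcal H_{k+1}$.
>
> **Output:** the evaluated policy of smallest robust average cost.

## 4 Theoretical Results

We first construct a small set of hypotheses that contains a good certificate for every MDP. A uniform grid would give a bound proportional to $\log H$. To reach $\log\log H$, we show that some good certificate tolerates *relative* errors in all its probabilities and value differences.

**Lemma 4.1.** Let $(\pi,h)$ certify level $g$, with $\mathrm{sp}(h)\le H$. Let $0<\kappa\le1$ and $0<\eta\le1/(8S)$. Let $\sigma$ be a policy with $\pi/(1+\eta)\le\sigma\le(1+\eta)\pi$ entrywise. Then some $y\in[0,1/\kappa]^{\mathcal S}$ satisfies, for all $s$ and all $P\in\mathcal P$,
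$$r_\sigma(s)+\sum_jP_\sigma(s,j)\Big(y(j)-y(s)+\eta\,|y(j)-y(s)|\Big)\le g+\kappa H+8S\eta.\tag{5}$$

From now on fix $H\ge2$ and $0<\epsilon\le1$, and set
$$\kappa=\frac{\epsilon}{12H},\qquad\eta=\frac{\epsilon}{32S},\qquad\theta=\frac{\eta}{S^2},\qquad\delta=\frac{\epsilon}{4S}.$$
Define three finite sets.

- $D$ contains $0$ and the numbers $\pm\delta(1+\theta)^i$, for integers $i\ge0$, of magnitude at most $1/\kappa$.
- $\mathcal X$ contains every vector $x$ for which there is a rooted tree on $\mathcal S$ of depth at most $\log_2S$, with $x(\mathrm{root})=0$ and $x(s)-x(\mathrm{parent}(s))\in D$ at all other states.
- $\Gamma$ contains the distributions $p(a)\propto(1+\eta)^{-i_a}$, with integers $0\le i_a\le\lceil\ln(A/\kappa)/\ln(1+\eta)\rceil$.

Their sizes satisfy
$$|D|\le\Lambda^{\mathcal O(1)},\qquad|\mathcal X|\le(S|D|)^S,\qquad|\Gamma|\le\Lambda^{\mathcal O(A)}.\tag{6}$$

**Lemma 4.2.** For every $y\in[0,1/\kappa]^{\mathcal S}$ there is $x\in\mathcal X$ such that, for all $s,j$,
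$$\big|(x(j)-x(s))-(y(j)-y(s))\big|\le\eta\,|y(j)-y(s)|+\epsilon/4.\tag{7}$$

**Lemma 4.3.** Some $(\sigma,x)\in\Gamma^{\mathcal S}\times\mathcal X$ with $\mathrm{sp}(x)\le2/\kappa+1$ certifies level $g_H^*+\epsilon$. If $\mathcal P$ is $(s,a)$-rectangular, the same holds with the deterministic policies $\mathcal A^{\mathcal S}$ in place of $\Gamma^{\mathcal S}$.

### 4.1 Polynomially Many Evaluations

**Lemma 4.4.** Every iteration of Algorithm 1 satisfies $|\mathcal H_{k+1}|\le\big(1-\frac1{SA}\big)|\mathcal H_k|$.

**Theorem 4.5.** For every $s$-rectangular robust MDP, Algorithm 1 with $\mathcal H_0=\Gamma^{\mathcal S}\times\mathcal X$ returns a policy with $g^\pi\le g_H^*+\epsilon$ after
$$\mathcal O\!\left(S^2A^2\ln\frac{S\ln(AH)}{\epsilon}\right)$$
evaluations. If $\mathcal P$ is $(s,a)$-rectangular, then $\mathcal H_0=\mathcal A^{\mathcal S}\times\mathcal X$ gives the same guarantee after $\mathcal O(S^2A\ln(A\Lambda))$ evaluations. The hidden constants are absolute.

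In the setting of [22], Lemma 2.2 lets us take $H=\max\{\tau,2\}$. If nonzero transition probabilities are at least $p$, the number of evaluations is $\mathcal O\big(S^2A\ln(SA\ln(2/p)/\epsilon)\big)$, whatever the value of $M$.

**Corollary 4.6.** There are an absolute constant $c>0$ and an algorithm that knows only $S$ and $A$, with the following property. Suppose $g_H^*=g^*$. After any number $k\ge c^{-1}S^2A^2\ln(SA\ln H)$ of evaluations, its best policy satisfies
$$g^\pi-g^*\le2^{-ck/(S^2A^2)}.$$

### 4.2 Quasi-Polynomial Work

Algorithm 1 stores exponentially many hypotheses. Our second algorithm stores one number and one ellipsoid per state.

Let $U$ be the set of sums of $\lfloor\log_2S\rfloor$ elements of $D$. Then $\mathcal X\subseteq U^{\mathcal S}$ and $|U|\le\Lambda^{\mathcal O(\log S)}$. Set
$$t=\frac{\epsilon}{2/\kappa+2},\qquad N=\lceil2A^2\ln(A/t)\rceil.$$
Let $E_0$ be the unit ball in the affine hull of $\Delta(\mathcal A)$, centered at the uniform distribution. To *cut* an ellipsoid with a halfspace through its center is to replace it by the smallest ellipsoid containing their intersection. This multiplies the volume by at most $e^{-1/(2A)}$ and takes $\mathcal O(A^2)$ arithmetic operations, including a square root [7].

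> **Algorithm 2: Robust Policy Scan**
>
> Initialize $q(s)=\min U$ and $E_s=E_0$ for every $s$. Repeat:
>
> 1. Let $\pi_s$ be the center of $E_s$, for every $s$.
> 2. If some $\pi_s(a)\le0$, cut that $E_s$ with $\{p:p(a)\ge\pi_s(a)\}$.
> 3. Otherwise evaluate $\pi$, choose $s$ maximizing $V-q$ over $C$, and cut $E_s$ with $\{p:\langle Q(s,\cdot),p-\pi_s\rangle\le0\}$. If $Q(s,\cdot)$ is constant, use any halfspace through $\pi_s$.
> 4. If $E_s$ has been cut $N$ times since its last reset, reset it to $E_0$ and raise $q(s)$ to the next element of $U$. Stop if there is none.
>
> **Output:** the evaluated policy of smallest robust average cost.

**Theorem 4.7.** For every $s$-rectangular robust MDP, Algorithm 2 returns a policy with $g^\pi\le g_H^*+2\epsilon$. It uses at most $S|U|N\le A^2\Lambda^{\mathcal O(\log S)}$ evaluations and $A^4\Lambda^{\mathcal O(\log S)}$ further arithmetic operations. With $U=\epsilon\mathbb Z\cap[0,H]$ instead, the same guarantee holds after $\mathcal O\big(SA^2(H/\epsilon)\ln(AH/\epsilon)\big)$ evaluations.

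### 4.3 Lower Bound

**Theorem 4.8.** Let $S$ be a multiple of $3$, let $n=S(A-1)/3$, and let $\ell\ge1$ be an integer. Consider a deterministic algorithm that makes fewer than $n\ell$ evaluations. For each statement below, there are an $s$-rectangular robust MDP and valid oracle answers for which the output $\pi$ satisfies it.

- (a) $g_2^*=g^*$ and $g^\pi-g^*\ge16^{-\ell}/(6A)$.
- (b) $g_H^*=g^*$ for $H=(16n\ell A)^{2^{\ell+2}}$, and $g^\pi-g^*\ge1/4$.

For $\epsilon\le(10SA)^{-2}$, part (a) gives a lower bound of $\Omega(SA\ln(1/\epsilon))$. Part (b) gives $\Omega(SA\ln\ln H)$ whenever $\ln\ln H$ exceeds a sufficiently large constant multiple of $\ln(1/\epsilon)$. For such $\epsilon$, the deterministic oracle complexity therefore lies between $\Omega(SA\ln\Lambda)$ and $\mathcal O(S^2A^2\ln\Lambda)$.

The factor $S$ in the lower bound uses the fact that the oracle may report a single closed class. For $S=3$ it reports $Q$ at every state, so both logarithmic terms are necessary even with that information.

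**Remark 4.9 (Inexact evaluation).** Evaluation errors are not amplified. Suppose the oracle reports $\hat g\ge g^\pi-\xi$, and the first equation in (3) holds within $\xi$ with $\hat g$ in place of $g^\pi$. The proof of Lemma 3.1 then gives $\hat g\le g+\xi$. Selecting the output by $\hat g$ adds $2\xi$ to the guarantees of Theorems 4.5 and 4.7.

**Remark 4.10 (Discounted costs).** Replace each row $P_s^a$ by $\gamma P_s^a+(1-\gamma)\rho$. The average cost becomes the discounted cost from $\rho$, multiplied by $1-\gamma$. The discounted robust action value function satisfies (3), and $g_H^*=g^*$ for $H\ge1/(1-\gamma)$. For this normalized objective, Theorem 4.5 depends on the discount factor only through $\ln\ln\frac1{1-\gamma}$.

## 5 Conclusion

We showed that robust policy evaluations carry enough information to solve every rectangular robust average cost MDP at a linear rate determined by $S$ and $A$. Neither ergodicity nor a mismatch coefficient is needed. The horizon contributes a double logarithm, and for $s$-rectangular sets deterministic algorithms cannot avoid it.

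Three questions remain. Can polynomially many evaluations be combined with polynomial work? Can the factor $SA$ between our bounds be closed? Can $H$ be removed entirely for $(s,a)$-rectangular sets?

## References

[1] E. Arda and A. Eryilmaz. Sharp convergence and sample complexity of policy mirror descent for average-reward MDPs. arXiv:2610.04117, 2026.

[2] A. Asadi, K. Chatterjee, A. Montaseri, and A. Shafiee. On the complexity of discounted robust MDPs with $L_p$ uncertainty sets. arXiv:2605.07459, 2026.

[3] K. Chatterjee, E. K. Goharshady, M. Karrabi, P. Novotný, and Đ. Žikelić. Solving long-run average reward robust MDPs via stochastic games. arXiv:2312.13912, 2023.

[4] X. Chen, Y. Li, and M. Yannakakis. Computing a fixed point of contraction maps in polynomial queries. In *STOC*, 2024.

[5] J. Fearnley. Exponential lower bounds for policy iteration. In *ICALP*, 2010.

[6] S. K. S. Frederiksen and P. B. Miltersen. Approximating the value of a concurrent reachability game in the polynomial time hierarchy. In *ISAAC*, 2013.

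[7] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[8] T. D. Hansen, P. B. Miltersen, and U. Zwick. Strategy iteration is strongly polynomial for 2-player turn-based stochastic games with a constant discount factor. *Journal of the ACM*, 60(1), 2013.

[9] G. N. Iyengar. Robust dynamic programming. *Mathematics of Operations Research*, 30(2), 2005.

[10] M. Jurdziński and R. Lazić. Succinct progress measures for solving parity games. In *LICS*, 2017.

[11] J. Lee and E. K. Ryu. Policy gradient algorithms in average-reward multichain MDPs. arXiv:2602.18003, 2026.

[12] F. T. Leighton and R. L. Rivest. Estimating a probability using finite memory. *IEEE Transactions on Information Theory*, 32(6), 1986.

[13] A. Yu. Levin. On an algorithm for the minimization of convex functions. *Soviet Mathematics Doklady*, 6, 1965.

[14] Y. Li, G. Lan, and T. Zhao. First-order policy optimization for robust Markov decision process. arXiv:2209.10579, 2022.

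[15] W. Ludwig. A subexponential randomized algorithm for the simple stochastic game problem. *Information and Computation*, 117(1), 1995.

[16] A. S. Nemirovski and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[17] A. Nilim and L. El Ghaoui. Robust control of Markov decision processes with uncertain transition matrices. *Operations Research*, 53(5), 2005.

[18] C. A. O'Cinneide. Entrywise perturbation theory and error analysis for Markov chains. *Numerische Mathematik*, 65, 1993.

[19] OpenAI. Turn-based stochastic mean-payoff games in deterministic quasipolynomial time. Preprint, github.com/openai/math, 2026.

[20] R. Rado. A theorem on general measure. *Journal of the London Mathematical Society*, 21, 1946.

[21] E. Solan. Continuity of the value of competitive Markov decision processes. *Journal of Theoretical Probability*, 16, 2003.

[22] Z. Sun, S. He, F. Miao, and S. Zou. Policy optimization for robust average cost MDPs. In *NeurIPS*, 2024.

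[23] Q. Wang, S. Xu, C. P. Ho, and M. Petrik. Policy gradient for robust Markov decision processes. arXiv:2410.22114, 2024.

[24] Y. Wang, A. Velasquez, G. Atia, A. Prater-Bennette, and S. Zou. Robust average-reward Markov decision processes. In *AAAI*, 2023.

[25] W. Wiesemann, D. Kuhn, and B. Rustem. Robust Markov decision processes. *Mathematics of Operations Research*, 38(1), 2013.

[26] Y. Xu, S. Ganesh, and V. Aggarwal. Efficient Q-learning and actor-critic methods for robust average-reward reinforcement learning. arXiv:2506.07040, 2025.

[27] Approximating the values of concurrent stochastic games in polynomial time. arXiv:2612.28612, 2026.

## A Proof of Lemma 2.2

For the first claim, average (2) over a stationary distribution of $P_\sigma$ and use (1). In particular, $g_H^*\ge g^*$.

For the second claim, fix $\pi$ and $\gamma\in(0,1)$. Let $v_\gamma$ be the fixed point of the contraction
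$$v(s)\mapsto r_\pi(s)+\gamma\max_{P\in\mathcal P}(P_\pi v)(s).$$
The pair $(\pi,\gamma v_\gamma)$ certifies level $g_\gamma=(1-\gamma)\max v_\gamma$.

By rectangularity, one kernel $P^\gamma$ attains all these maxima. Let $d_\gamma$ be its normalized discounted occupation measure, started at a maximizer of $v_\gamma$. Then
$$g_\gamma=\langle d_\gamma,r_\pi\rangle,\qquad\|d_\gamma P_\pi^\gamma-d_\gamma\|_1\le2(1-\gamma).$$
As $\gamma\to1$, every limit point of $(P^\gamma,d_\gamma)$ is feasible in (1). Hence $\limsup_{\gamma\to1}g_\gamma\le g^\pi$. Since $\pi$ was arbitrary, $g_H^*\downarrow g^*$.

For the third claim, expected hitting times are continuous on irreducible chains, so $\tau<\infty$ by compactness. Costs lie in $[0,1]$, so $v_\gamma(s)\le\tau+v_\gamma(j)$ for all $s,j$. The certificates above therefore have span at most $\tau$, and $g_\tau^*=g^*$.

Finally, fix $P$ and a nonempty proper subset of states. Some state outside it enters it with probability at least $p$ under every action. Otherwise a deterministic policy would be reducible. Growing such a set from any target shows that every policy reaches the target within $S$ steps with probability at least $p^S$. Thus $\tau\le Sp^{-S}$. ∎

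## B Proof of Lemma 3.1

Let $s$ be the state in (4). The row $P_\sigma(s,\cdot)$ is supported in $C$, and $V(j)-V(s)\le x(j)-x(s)$ for every $j\in C$. By (4), (3) and (2),
$$\begin{aligned}
0\le\langle Q(s,\cdot),\sigma_s\rangle-V(s)&=r_\sigma(s)-g^\pi+\sum_{j\in C}P_\sigma(s,j)(V(j)-V(s))\\
&\le r_\sigma(s)-g^\pi+\sum_{j\in C}P_\sigma(s,j)(x(j)-x(s))\le g-g^\pi.
\end{aligned}$$
∎

## C Proof of Lemma 4.1

Let $\psi(z)=z+\eta|z|$, and define
$$F(y)(s)=y(s)+\frac13\Big(r_\sigma(s)+\max_{P\in\mathcal P}\sum_jP_\sigma(s,j)\,\psi(y(j)-y(s))-\kappa y(s)\Big).$$
The function $\psi$ is increasing with slope at most $2$, and $\kappa\le1$. Hence $F$ is monotone. Also $F(y+c\mathbf1)=F(y)+(1-\kappa/3)c\mathbf1$, so $F$ is a sup-norm contraction. It maps $[0,1/\kappa]^{\mathcal S}$ into itself. Its fixed point $y$ therefore lies in this box and satisfies
$$r_\sigma(s)+\max_{P\in\mathcal P}\sum_jP_\sigma(s,j)\,\psi(y(j)-y(s))=\kappa y(s).\tag{8}$$

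Let $s_0$ maximize $y$. It suffices to bound $\kappa y(s_0)$. By rectangularity, choose one kernel $P$ that attains the maximum in (8) at every state. Define two systems of transition rates:
$$\begin{aligned}
\lambda(s,j)&=P_\pi(s,j)+\kappa\mathbf1\{j=s_0\},\\
\tilde\lambda(s,j)&=P_\sigma(s,j)\big(1+\eta\operatorname{sign}(y(j)-y(s))\big)+\kappa\mathbf1\{j=s_0\}.
\end{aligned}$$
With $\beta=(1+\eta)/(1-\eta)$, we have $\lambda/\beta\le\tilde\lambda\le\beta\lambda$. The certificate $(\pi,h)$ and equation (8) give
$$r_\pi(s)+\sum_j\lambda(s,j)(h(j)-h(s))\le g+\kappa H,\tag{9}$$
$$r_\sigma(s)+\sum_j\tilde\lambda(s,j)(y(j)-y(s))=\kappa y(s_0).\tag{10}$$

In both continuous-time chains, $s_0$ is reachable from every state. They therefore have unique stationary distributions $d$ and $\tilde d$. By the Markov chain tree theorem [12], $d(j)$ is proportional to the sum, over spanning trees directed toward $j$, of the product of the rates on the tree's edges. The same holds for $\tilde d$. Each tree has $S-1$ edges, so $\tilde d\le\beta^{2(S-1)}d$.

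Average (10) over $\tilde d$ and use $r_\sigma\le\beta r_\pi$. This gives
$$\kappa y(s_0)=\langle\tilde d,r_\sigma\rangle\le\beta^{2S}\langle d,r_\pi\rangle.$$
Since $\eta\le1/16$ and $S\eta\le1/8$, we have $\beta^{2S}\le e^{4.1S\eta}\le1+8S\eta$. Averaging (9) over $d$ gives $\langle d,r_\pi\rangle\le g+\kappa H$. As also $\langle d,r_\pi\rangle\le1$, we conclude that $\kappa y(s_0)\le g+\kappa H+8S\eta$. ∎

## D Proof of Lemma 4.2

Sort the states by $y$. We build a rooted tree recursively on each block $I$ of consecutive states, starting with $I=\mathcal S$. A single state is its own root. Otherwise, split $I$ at a largest gap $\Delta_I$ between consecutive values. Build trees on the two parts, and attach the root of the part with fewer states to the other root, breaking ties arbitrarily.

The depth of a state increases only when the size of its block at least doubles. Hence the final depth is at most $\log_2S$.

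On each edge, round $z=y(s)-y(\mathrm{parent}(s))$ toward zero to an element of $D$. The error is at most $\theta|z|+\delta$. These labels define a vector $x\in\mathcal X$.

For $s\ne j$, let $I$ be the block whose split separates them. Then $|y(j)-y(s)|\ge\Delta_I$. The tree path between them stays in $I$ and has fewer than $S$ edges. Each of these edges has $|z|\le S\Delta_I$. The total error is therefore at most
$$S^2\theta\Delta_I+S\delta\le\eta|y(j)-y(s)|+\epsilon/4.$$
∎

## E Proof of Lemma 4.3

Let $(\pi^\circ,h)$ certify $g_H^*$, with $\mathrm{sp}(h)\le H$. Put $\pi_s(a)=(1-\kappa)\pi_s^\circ(a)+\kappa/A$. For fixed $s$ and $P$, the numbers $r(s,a)+\langle P_s^a,h\rangle$ differ by at most $1+H\le2H$. Thus $(\pi,h)$ certifies $g_H^*+2\kappa H$.

Round each entry of $\pi$ down to a power of $(1+\eta)^{-1}$, and normalize the rows. All entries of $\pi$ are at least $\kappa/A$, so the result $\sigma$ belongs to $\Gamma^{\mathcal S}$. It satisfies $\pi/(1+\eta)\le\sigma\le(1+\eta)\pi$.

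Take $y$ from Lemma 4.1 and then $x$ from Lemma 4.2. By (5) and (7), the pair $(\sigma,x)$ certifies
$$g_H^*+3\kappa H+8S\eta+\epsilon/4\le g_H^*+\epsilon.$$
Inequality (7) also gives $\mathrm{sp}(x)\le2/\kappa+1$.

If $\mathcal P$ is $(s,a)$-rectangular, let $\pi$ instead choose at each state an action minimizing $r(s,a)+\max_P\langle P_s^a,h\rangle$. The maximum over $P$ in (2) separates over actions, so $(\pi,h)$ certifies $g_H^*$. Apply the preceding paragraph with $\sigma=\pi$. ∎

## F Proof of Lemma 4.4

The function $f_k$ is convex and piecewise linear. It is bounded below, because a maximum is at least an average. Hence it has a minimizer $q_k$. Its one-sided derivative there, in the direction of increasing $q(s)$, is
$$\frac{|\mathcal H_k(s)|}{|\mathcal H_k|}-\frac1S.$$
This is nonnegative, so $|\mathcal H_k(s)|\ge|\mathcal H_k|/S$ for every $s$.

After the evaluation, let $s$ maximize $V-q_k$ over $C$. For every hypothesis in $\mathcal H_k(s)$, this state maximizes $(V-q_k)+(q_k-x)=V-x$ over $C$.

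In the full-support case, $\pi_s^k$ has full support because it lies in the convex hull of such distributions. The set $\{p:\langle Q(s,\cdot),p-\pi_s^k\rangle\ge0\}$ contains $\pi_s^k$ and is either a closed halfspace or the whole space. By the centerpoint property, at least a $1/A$ fraction of $\mathcal H_k(s)$ is refuted.

In the deterministic case, at least a $1/A$ fraction of $\mathcal H_k(s)$ has $\sigma_s=\pi_s^k$. These hypotheses satisfy (4) with equality. ∎

## G Proofs of Theorem 4.5 and Corollary 4.6

By Lemma 4.4, no hypothesis remains after $\lfloor SA\ln|\mathcal H_0|\rfloor+1$ evaluations. In particular, the pair from Lemma 4.3 is refuted. By Lemma 3.1, the policy that refutes it has robust average cost at most $g_H^*+\epsilon$. By (6), $\ln|\mathcal H_0|$ is $\mathcal O(SA\ln\Lambda)$ in the full-support case and $\mathcal O(S\ln(A\Lambda))$ in the deterministic case. This proves the theorem.

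For the corollary, run Algorithm 1 with accuracy $2^{-m}$ and span bound $2^{2^m}$. Start from $m=\lceil\log_2(SA)\rceil$ and double $m$ after each run. All runs up to and including parameter $m$ use $\mathcal O(S^2A^2m)$ evaluations.

Thus, once $k$ exceeds the length of the first run, the last completed run has $m=\Omega(k/(S^2A^2))$. For $c$ small enough, the assumed bound on $k$ ensures that $2^{2^m}\ge H$. That run returns a $2^{-m}$-optimal policy. ∎

## H Proof of Theorem 4.7

Each iteration makes one cut, so there are at most $S|U|N$ iterations. Each takes $\mathcal O(SA+A^2)$ operations. Together with generating and sorting $U$, this gives the stated counts.

For either choice of $U$, some pair $(\sigma,x)$ with $x\in U^{\mathcal S}$ and $\mathrm{sp}(x)\le2/\kappa+1$ certifies $g_H^*+\epsilon$. For the first choice this is Lemma 4.3. For the uniform grid, translate the vector in a certificate of $g_H^*$ into $[0,H]^{\mathcal S}$ and round it down.

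Let $K_s=(1-t)\sigma_s+t\Delta(\mathcal A)$. Replacing $\sigma_s$ by any $p\in K_s$ changes the left side of (2) by at most $t(1+\mathrm{sp}(x))\le\epsilon$. The modified pair therefore certifies $g_H^*+2\epsilon$.

Suppose every evaluated policy has $g^\pi>g_H^*+2\epsilon$. We show that $q\le x$ holds throughout and that the algorithm never stops, which is a contradiction.

Initially $q\le x$. Consider a period, starting with $E_s=E_0$, during which $q\le x$ and $q(s)=x(s)$. Then $s$ maximizes $q-x$. Whenever step 3 selects $s$, this state therefore maximizes $V-x$ over $C$. The evaluated policy has full support, so Lemma 3.1 gives
$$\langle Q(s,\cdot),p-\pi_s\rangle<0\qquad\text{for all }p\in K_s.$$
In particular $Q(s,\cdot)$ is not constant, and the cut preserves $K_s$. Cuts in step 2 preserve $K_s$ as well. Thus $K_s\subseteq E_s$ throughout the period.

The simplex contains a ball of radius $1/A$ in its affine hull, so
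$$\mathrm{vol}(K_s)\ge(t/A)^{A-1}\,\mathrm{vol}(E_0).$$
After $N$ cuts we would have $\mathrm{vol}(E_s)\le(t/A)^A\,\mathrm{vol}(E_0)$, which is smaller. Hence step 4 is never triggered at a state with $q(s)=x(s)$. This preserves $q\le x$. Since $x\in U^{\mathcal S}$, it also prevents the algorithm from stopping. ∎

## I Proof of Theorem 4.8

**The instances.** Use $S/3$ disjoint components, each with states $s$, $s^0$ and $s^1$. The cost is $1$ at $s^1$ and $0$ elsewhere. From $s^0$ or $s^1$, every action returns to $s$ with probability $\mu$ and otherwise stays in place.

An element of $\mathcal P_s$, called a *piece*, specifies numbers $u_a,w_a$. Action $a$ moves to $s^1$ with probability $u_a$, moves to $s^0$ with probability $w_a$, and otherwise stays at $s$. Writing $u=\sum_a\pi_s(a)u_a$ and $w=\sum_a\pi_s(a)w_a$, the average cost of the piece is
$$\frac{u}{\mu+u+w}.\tag{11}$$
Thus $g^\pi$ is the largest value of (11) over all pieces.

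For $g=g^\pi$, define in every component
$$V(s)=0,\qquad V(s^1)=(1-g)/\mu,\qquad V(s^0)=-g/\mu.$$
Substitution shows that $(\pi,V)$ certifies $g$. Hence $g_{1/\mu}^*=g^*$. On the component of a maximizing piece, $V$ also gives a valid answer (3). That answer depends only on $\pi$ and the piece.

Describe a policy by $z\in[0,1]^n$, where $z_i=\pi_{s_i}(a_i)$ runs over the first $A-1$ actions at each decision state. Write $\chi_i(a)=\mathbf1\{a=a_i\}$. Treat the algorithm's output as a final query and pad the run to $T=n\ell$ queries. It suffices to make all $T$ queries suboptimal.

**Part (a).** Set $\mu=1/2$. For $k\ge1$, let
$$\rho_k=8^{-k}/A,\qquad b_1=0,\qquad b_{k+1}=b_k+2^{-k}\rho_k/4.$$
Let $c^0=\mathbf1/(2A)$ and $c^k=c^{k-1}+\rho_k\zeta^k$, with signs $\zeta^k\in\{-1,1\}^n$ to be chosen. Each $c^k$ describes a policy. Define
$$\phi_k(z)=b_k+2^{-k}\|z-c^k\|_\infty,\qquad\phi=\max_{1\le k\le\ell}\phi_k.$$
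For every $i$, every $k\le\ell$ and both signs, include at $s_i$ the piece
$$u_a=\tfrac12\big(1+b_k\pm2^{-k}(\chi_i(a)-c_i^k)\big),\qquad w_a=1-u_a.$$
By (11), $g^\pi=(1+\phi(z))/3$.

If $R=\|z-c^k\|_\infty\ge\rho_k$, then $\|z-c^{k+1}\|_\infty\ge\rho_{k+1}$ and
$$\phi_{k+1}(z)\le b_k+2^{-k}\big(\rho_k/4+R/2+\rho_k/16\big)\le\phi_k(z).$$
By induction, all later functions are then at most $\phi_k(z)$.

Divide the queries into $\ell$ stages of $n$ queries each. Given a query $z$ in stage $k$, choose the coordinate $i$ that maximizes $|z_i-c_i^{k-1}|$ among those whose sign $\zeta_i^k$ is unassigned. Assign this sign so that
$$|z_i-c_i^k|=|z_i-c_i^{k-1}|+\rho_k.$$
This distance is at least $\rho_k$. It is also at least the eventual distance in every unassigned coordinate. Hence a maximizing piece is determined by the signs assigned so far, and the oracle answers with it.

The query has $\phi(z)\ge b_k+2^{-k}\rho_k$. On the other hand, $\|c^\ell-c^j\|_\infty\le\rho_j/7$ for every $j\le\ell$, so $\phi_j(c^\ell)\le b_{j+1}$. Therefore
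$$\phi(c^\ell)\le\lim_jb_j=b_k+\tfrac4{15}\,2^{-k}\rho_k.$$
The optimality gap of the query is thus at least $2^{-k}\rho_k/6\ge16^{-\ell}/(6A)$.

**Part (b).** Set $\mu=1/H$ and $v_k=3/4-(k-1)/(4T)$. Maintain an interval for each coordinate, initially $[H^{-1/2},1/A]$. At query $k$, take the next coordinate $i$ in cyclic order. Let $m$ be the geometric mean of the endpoints of its interval. Add one piece at $s_i$, as follows.

- If $z_i\ge m$, set $c=m/(8T)$ and
$$u_a=v_k\chi_i(a)/2,\qquad w_a=\big((1-v_k)\chi_i(a)+c\big)/2.$$
The cost of this piece is $v_kz_i/(2\mu+z_i+c)$. Lower the interval's right endpoint to $c/2$.
- If $z_i<m$, set $c=8Tm$ and
$$u_a=v_kc/2,\qquad w_a=\big((1-v_k)c+\chi_i(a)\big)/2.$$
The cost of this piece is $v_kc/(2\mu+z_i+c)$. Raise the interval's left endpoint to $2c$.

Let $\omega$ be the logarithm of the ratio of an interval's endpoints. An update changes $\omega$ to $\omega/2-\ln(16T)$. Initially $\omega\ge2^{\ell+1}\ln(16T)$, and each interval is updated $\ell$ times. All intervals therefore remain nonempty. It follows that $c$ and $m$ lie in $[2\mu,1/A]$, so the pieces define valid probabilities.

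At query $k$, the new piece has cost at least $v_k/(1+1/(4T))\ge v_{k+1}$. Every later piece has cost at most $v_{k+1}$ at every policy. The oracle can therefore answer with the most costly of the first $k$ pieces, and this answer remains valid in the final instance. Every query has $g^\pi\ge v_{T+1}=1/2$.

Finally, choose each $z_i$ in its final interval. This describes a policy, since $z_i\le1/A$. At this policy, piece $k$ has cost at most $v_k/3\le1/4$ for every $k$. Hence $g^*\le1/4$, and every query has optimality gap at least $1/4$. ∎
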